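\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\prob}{\mathcal M_1^+}
\newcommand{\eps}{\varepsilon}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cost}{\mathsf c}
\newcommand{\D}{\mathsf D}
\newcommand{\B}{\mathsf B}
\newcommand{\T}{\mathsf T}
\newcommand{\q}{\mathsf q}
\newcommand{\Q}{\mathcal Q}
\newcommand{\om}{\omega_{\min}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{\bf Frank--Wolfe Computes Sinkhorn and Wasserstein Barycenters at the Optimal Rate,\\ Uniformly in the Regularization}
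\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine the convergence rate of the free-support barycenter algorithm of Luise, Salzo, Pontil and Ciliberto, a Frank--Wolfe scheme that adds one atom per iteration. Its known error bound after $N$ iterations is $O(\eps e^{3\D/\eps}/N)$, where $\eps$ is the entropic regularization and $\D$ is the largest cost. For the quadratic cost and inputs with densities bounded above and below on convex subsets of $\R^d$, we prove that the error is $O(N^{-2/d})$ if $d\ge3$ and $O(N^{-1}\log^5N)$ if $d=2$, uniformly in $\eps\in[0,\D]$. This includes the unregularized Wasserstein barycenter. Up to the logarithms in the plane, no method returning $N$ atoms has a better uniform guarantee. The proof bounds the cost of a step by the mass already placed near the new atom, and amortizes this bound over the run. Some hypothesis on the inputs is necessary: for two measures with two atoms each, the algorithm does not converge at $\eps=0$ and is exponentially slow in $1/\eps$. For a single input at $\eps=0$, no hypothesis is needed.
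\end{abstract}

\section{Introduction}

Optimal transport barycenters \cite{AC} average probability measures in a way that respects the geometry of the underlying space. Their support is not known in advance. Free-support methods therefore search for the positions of the atoms together with their weights \cite{CD,CCS}, which is a nonconvex problem.

Luise, Salzo, Pontil and Ciliberto \cite{LSPC} proposed a free-support method with a global guarantee. They minimize an average of Sinkhorn divergences by the Frank--Wolfe (FW) algorithm. Each iteration computes the current transport potentials and places a new atom where a combination of them is smallest. Old atoms never move, and the weights follow a fixed schedule. For finitely supported inputs, the error after $N$ iterations is at most $48\eps e^{3\D/\eps}/(N+2)$. The same exponential appears in their bound for continuous inputs. These bounds give no information when $\eps$ is small, which is when the objective resembles optimal transport. At $\eps=0$ the objective has no Lipschitz gradient, and FW can fail on nonsmooth problems \cite{Nes}.

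Later guarantees concern other algorithms or other objectives. They include descent on particle positions \cite{Shen}, doubly regularized barycenters \cite{Chi}, linear programming for discrete inputs in fixed dimension \cite{AB}, and mirror descent on densities \cite{XZC}. Exponential constants have also been removed from stability estimates and from the analysis of Sinkhorn's algorithm when one marginal has a well-behaved density on a convex set \cite{DM,Del,CDV}. We work under a hypothesis of this kind. However, a global smoothness estimate cannot give the sharp rate through the usual FW analysis (see Sec.~\ref{sec:step}). The closest sharp results we know concern greedy approximation of a single uniform measure, by Green energy on manifolds of dimension $d\ge3$ \cite{BS} or by exact greedy minimization on an interval \cite{Kri,Ste,Den}.

In this work we show that the algorithm of \cite{LSPC}, without modification, matches the worst-case rate of the best $N$-point approximation, however small $\eps$ is. No regularity of the barycenter or of the optimal maps is assumed.

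\paragraph{Contributions.}
$i)$ For inputs with densities bounded above and below on convex sets, we prove the optimal rate $N^{-2/d}$ for $d\ge3$, uniformly in $\eps\in[0,\D]$. At $\eps=0$ the constant does not depend on the number of inputs. For fixed $\eps>0$, the exponential factor becomes $\eps^{1-d/2}$, up to logarithms in $N$, and this power is optimal.
$ii)$ The result tolerates inexact inner minimization, and hence sampled or pixelated inputs.
$iii)$ For general inputs, an exponential factor in the bound of \cite{LSPC} is necessary, already for two two-point measures in the plane.
$iv)$ For one arbitrary input, unregularized FW converges at a rate governed by the covering numbers of its support.

\medskip
Sec.~\ref{sec:back} fixes notation and recalls the algorithm. Sec.~\ref{sec:step} states the one-step estimate, and Sec.~\ref{sec:conv} gives the rates. Sec.~\ref{sec:general} treats inputs without a density, and Sec.~\ref{sec:concl} concludes. Most proofs are in the supplementary material.

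\section{Background}\label{sec:back}

Let $\X\subset\R^d$ be a convex body, that is, a compact convex set with nonempty interior. Put $\cost(x,y)=|x-y|^2$ and $\D=\max_{\X^2}\cost$. For probability measures $\alpha,\beta\in\prob(\X)$ and $\eps\ge0$, let
\[
\OT_\eps(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\int\cost\,d\pi+\eps\,\KL(\pi|\alpha\otimes\beta).
\]
Terms multiplied by $\eps$ are read as zero when $\eps=0$. Define
\[
\T_\mu w(x)=-\eps\log\int e^{(w(y)-\cost(x,y))/\eps}d\mu(y)\quad(\eps>0),\qquad
\T_\mu w(x)=\min_{y\in\supp\mu}\big(\cost(x,y)-w(y)\big)\quad(\eps=0).
\]
On $\X$, such functions are $2\sqrt\D$-Lipschitz and have oscillation at most $\D$. A pair of \emph{potentials} for $(\alpha,\beta)$ is a pair $(u,v)$ with
\[
u=\T_\beta v,\quad v=\T_\alpha u\quad\text{on }\R^d,\qquad \OT_\eps(\alpha,\beta)=\scal u\alpha+\scal v\beta .
\]
Potentials exist. When they are not unique, any choice is allowed. By weak duality, $u$ is a subgradient of $\OT_\eps(\cdot,\beta)$ at $\alpha$, and $v$ is a subgradient of $\OT_\eps(\alpha,\cdot)$ at $\beta$.

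\paragraph{The barycenter problem.}
The Sinkhorn divergence is $\mathsf S_\eps(\alpha,\beta)=\OT_\eps(\alpha,\beta)-\frac12\OT_\eps(\alpha,\alpha)-\frac12\OT_\eps(\beta,\beta)$, so that $\mathsf S_0=W_2^2$. Given inputs $\beta_1,\dots,\beta_m$ and positive weights $\omega_j$ of sum one, we minimize
\[
\B_\eps(\alpha)=\sum_{j=1}^m\omega_j\,\mathsf S_\eps(\alpha,\beta_j)\qquad\text{over }\alpha\in\prob(\X).
\]
Let $(u_j,v_j)$ be potentials for $(\alpha,\beta_j)$. For $\eps>0$, let $p=\T_\alpha p$ be the symmetric potential of $(\alpha,\alpha)$. For $\eps=0$, let $p=0$. Then $\varphi_\alpha=\sum_j\omega_ju_j-p$ satisfies
\begin{equation}\label{eq:convex}
\B_\eps(\alpha')\ge\B_\eps(\alpha)+\scal{\varphi_\alpha}{\alpha'-\alpha}\qquad\text{for all }\alpha'\in\prob(\X).
\end{equation}
For $\eps=0$ this is weak duality. For $\eps>0$ it expresses the convexity and differentiability of $\mathsf S_\eps(\cdot,\beta)$ proved in \cite{Fey}.

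We will also use the bound
\begin{equation}\label{eq:block}
0\le\OT_\eps(\mu,\mu)\le C_d\,\eps\log(e+\D/\eps).
\end{equation}
To see it, partition space into cubes $Q$ of diameter $\sqrt\eps$. The plan $\sum_Q\mu|_Q\otimes\mu|_Q/\mu(Q)$ has cost at most $\eps$, and its relative entropy is at most the logarithm of the number of cubes meeting $\X$.

\paragraph{The algorithm \cite{LSPC}.}
Fix a precision $\Delta\ge0$ and start from any $\alpha_0=\delta_{x_0}$. For $k=0,1,\dots$, choose $x_{k+1}\in\X$ and update as follows:
\begin{equation}\label{eq:fw}
\varphi_{\alpha_k}(x_{k+1})\le\min_\X\varphi_{\alpha_k}+\Delta,\qquad
\alpha_{k+1}=(1-\gamma_k)\alpha_k+\gamma_k\delta_{x_{k+1}},\qquad\gamma_k=\frac2{k+2}.
\end{equation}
Thus $\alpha_N=\sum_{i=1}^N\frac{2i}{N(N+1)}\delta_{x_i}$. We write $h_N=\B_\eps(\alpha_N)-\min\B_\eps$ and $\om=\min_j\omega_j$.

\begin{definition}
A measure $\beta\in\prob(\X)$ is \emph{$\kappa$-regular} if its support $\Omega$ is a convex body and it has a Lebesgue density $f$ with $\sup_\Omega f\le\kappa\inf_\Omega f$.
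\end{definition}

Throughout, $C_d$ denotes a constant depending only on $d$. The letter $C$ denotes a constant depending only on $d$ and $\kappa$, and polynomially on $\kappa$. Both may change from line to line.

\section{The cost of one Frank--Wolfe step}\label{sec:step}

For $\alpha'=(1-\gamma)\alpha+\gamma\delta_z$, define the normalized remainder
\[
R=\gamma^{-1}\big[\B_\eps(\alpha')-\B_\eps(\alpha)-\scal{\varphi_\alpha}{\alpha'-\alpha}\big].
\]
Applying \eqref{eq:convex} at $\alpha$ and at $\alpha'$ gives $0\le R\le4\D$. Let $R_k$ be the remainder of step $k$. By \eqref{eq:convex} and \eqref{eq:fw}, $h_{k+1}\le(1-\gamma_k)h_k+\gamma_k(R_k+\Delta)$. Since $\gamma_0=1$, it follows that
\begin{equation}\label{eq:telescope}
h_N\le\Delta+\sum_{k=0}^{N-1}\frac{2(k+1)}{N(N+1)}R_k .
\end{equation}

The usual analysis \cite{Jag,LSPC} replaces each $R_k$ by its worst possible value. Here that loses too much. Take $\eps=0$, one input uniform on $\X=[0,1]^d$, and $\alpha=\delta_0$. The algorithm selects $z=(1,\dots,1)$. The new atom serves a corner of volume $\gamma$, and $R$ has order $\gamma^{1/d}$, whereas we need $\gamma^{2/d}$. The next result shows that a step can be expensive only if $\alpha$ has little mass near $z$.

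Let
\begin{equation}\label{eq:G}
H(y)=\int e^{-|y-x|/\sqrt\eps}d\alpha(x),\qquad
\Lambda=\log\Big(e+\frac{H(z)}\gamma\Big),\qquad
G(t)=\Big\{x\in\X:|x-z|^2\le \frac t\Lambda\Big\}.
\end{equation}
When $\eps=0$ we set $H=0$, so $G(t)$ is a ball of radius $\sqrt t$ in $\X$.

\begin{theorem}\label{thm:step}
Let the inputs be $\kappa$-regular and let $\alpha$ be finitely supported. Let $0<\gamma\le\frac12$, and let $z\in\X$ satisfy $\varphi_\alpha(z)\le\min_\X\varphi_\alpha+\Delta$. Take $t_0\in(0,\D]$ with $t_0\ge\max(\eps,\Delta)$. Put $t_\ell=2^\ell t_0$, let $L$ be the first index with $t_L\ge\D$, and set
\[
\Sigma=\sum_{\ell=0}^L(\ell+1)^2\,t_\ell\,\min\Big\{1,\frac{\gamma}{\alpha(G(t_\ell))}\Big\}.
\]
Then $R\le C(t_0+\Sigma)$. If $t_0=\eps$, then also $R\le C\om^{-d}\,\Sigma$.
\end{theorem}

The proof is in Appendices~\ref{app:insert} and~\ref{app:local}. In each input, the new atom takes mass $\gamma$ from the region that is cheapest for it. The displaced transport is passed outward through a sequence of Gibbs measures, using many short moves along segments. This is cheap when those measures are spread out, whatever their shape. The minimality of $z$ forces nearby atoms to be transported into the same regions, so $\alpha(G(t))$ bounds the spread from below.

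\section{Convergence analysis}\label{sec:conv}

A neighborhood that receives an atom is less empty at the next visit. Summing Theorem~\ref{thm:step} along the run therefore gives a much better bound than the worst case. Define
\[
\rho_N=N^{-2/d}\quad(d\ge3),\qquad\rho_N=N^{-1}\log^5(e+N)\quad(d\le2).
\]

\begin{theorem}[Uniform convergence rate]\label{thm:main}
Let $\beta_1,\dots,\beta_m$ be $\kappa$-regular and let $0\le\eps\le\D$. Every run of \eqref{eq:fw} satisfies, for all $N\ge1$,
\begin{align}
h_N&\le C\big(\om^{-d}\,\D\rho_N+\Delta\big),\label{eq:main1}\\
h_N&\le C\big(\D\rho_N+\eps+\Delta\big).\label{eq:main2}
\end{align}
If $d\ge3$, $\eps>0$ and $\Delta\le\eps$, then also
\begin{equation}\label{eq:main3}
h_N\le C\om^{-d}\,\D\Big(\frac\D\eps\Big)^{d/2-1}\frac{\log^{d/2+1}(e+N)}N+\Delta .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:sum}. In particular, for Wasserstein barycenters in dimension $d\ge3$, exact FW has error at most $C\D N^{-2/d}$, for any number of inputs and any weights. The classical quantization bound \cite{GL} shows that this is optimal.

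\begin{proposition}\label{prop:lower}
Let every input be uniform on $\X=[0,1]^d$. There is $c_d>0$ such that, if $0\le\eps\le c_dN^{-2/d}/\log(e+N)$, every $\alpha$ with at most $N$ atoms satisfies $\B_\eps(\alpha)-\min\B_\eps\ge c_dN^{-2/d}$.
\end{proposition}
\begin{proof}
Balls of volume $1/(2N)$ centered at the atoms cover at most half of the cube. Hence $\OT_\eps(\alpha,\beta_1)\ge N^{-2/d}/C_d$. By \eqref{eq:block}, the self-transport terms remove at most half of this amount if $c_d$ is small. Finally, $\min\B_\eps\le\B_\eps(\beta_1)=0$.
\end{proof}

Taking $\eps$ at the upper end of this range shows that the exponent $d/2-1$ in \eqref{eq:main3} cannot be lowered either.

\paragraph{Discretized inputs.}
In practice, continuous inputs are replaced by samples or pixels. The parameter $\Delta$ absorbs this through a stability estimate in the spirit of \cite{DM,Del}, proved in Appendix~\ref{app:stab}.

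\begin{proposition}\label{prop:stab}
Let $\beta$ be $\kappa$-regular, and let $\hat\beta\in\prob(\X)$ satisfy $W_\infty(\hat\beta,\beta)\le s\sqrt\D$ with $0<s\le1$. For every $\eps\ge0$ and every finitely supported $\alpha$, the first potentials of $(\alpha,\beta)$ and $(\alpha,\hat\beta)$ satisfy
\[
\osc_\X(\hat u-u)\le C\D s^{1/(d+2)}.
\]
\end{proposition}

A run on such measures $\hat\beta_j$ is therefore a run on the $\beta_j$ with precision $\Delta+C\D s^{1/(d+2)}$, and Theorem~\ref{thm:main} applies. For $n$ independent samples and $d\ge3$, one has $s=O((\log n/n)^{1/d})$ with high probability \cite{GS}. Moreover, $\varphi_\alpha$ is $4\sqrt\D$-Lipschitz, so the inner problem can be solved on a net whose size does not depend on $\eps$. In fixed dimension, the numbers of iterations, samples and candidate points needed for accuracy $\delta$ are thus polynomial in $1/\delta$, uniformly in $\eps$.

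\section{Inputs without a density}\label{sec:general}

\paragraph{Two inputs.}
Theorem~\ref{thm:main} fails for arbitrary measures. Take $\X=[-2,2]^2$, $\omega_1=\omega_2=\frac12$, and
\begin{equation}\label{eq:example}
\beta_j=\theta_j\delta_{y_j}+(1-\theta_j)\delta_{-y_j},\qquad
y_1=(2,0),\quad y_2=(\tfrac1{10},2),\quad\theta_1=\tfrac25,\quad\theta_2=\tfrac37 .
\end{equation}

\begin{theorem}\label{thm:stall}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\eps\ge0$ and let $n_0\ge1$ be an integer with $\eps\log(e+n_0)\le c_0$. For every run of \eqref{eq:fw} on \eqref{eq:example} with $\Delta=0$, some $N\in[n_0,C_0n_0]$ satisfies $h_N\ge c_0$.
\end{theorem}

At $\eps=0$ the algorithm therefore does not converge. For small $\eps>0$, any bound $h_N\le K(\eps)/N$ requires $K(\eps)\ge e^{c/\eps}$ for an absolute $c>0$. The reason, made precise in Appendix~\ref{app:stall}, is that the algorithm corrects the mass imbalance of each input separately and does not learn how their atoms should be matched.

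\begin{remark}[Blurring removes the obstruction]
Let the inputs be arbitrary. Take $Y\sim\beta_j$ and an independent $U$ uniform on $\X$. Replace $\beta_j$ by the law of a variable equal to $U$ with probability $s$, and to $(1-s)Y+sU$ otherwise. This law is $s^{-d-1}$-regular and lies within $2s\sqrt\D$ of $\beta_j$ in $W_1$. The excess of any $\alpha$ thus changes by at most $8s\D$. Since $C$ is polynomial in $\kappa$, we may take $s$ to be a small power of $1/N$. Exact FW on the blurred inputs then has error at most $C_d\om^{-d}\D N^{-a_d}$ for the original problem, with $a_d>0$, uniformly in $\eps\in[0,\D]$.
\end{remark}

\paragraph{One input.}
The case $m=1$ is used in \cite{LSPC} to compress a measure. At $\eps=0$ it requires no regularity, although the objective may be nondifferentiable. In the next statement, $\cost\ge0$ may be any continuous cost vanishing exactly on the diagonal.

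\begin{theorem}\label{thm:one}
Let $m=1$ and $\eps=\Delta=0$, and let the input $\beta$ be arbitrary. Every run of \eqref{eq:fw} satisfies
\begin{equation}\label{eq:one}
\OT_0(\alpha_N,\beta)\le\frac2N\sum_{k=1}^N\ \min_{k<l\le N+1}\cost(x_k,x_l).
\end{equation}
In particular, let $\cost(x,y)=|x-y|^q$ with $q\ge1$. Suppose that for $0<r\le\operatorname{diam}\X$, the support of $\beta$ can be covered by at most $Ar^{-s}$ sets of diameter at most $r$. Then $W_q^q(\alpha_N,\beta)\le\frac2N\sum_{i=1}^N(A/i)^{q/s}$.
\end{theorem}

For $s>q$ this gives $W_q(\alpha_N,\beta)=O(N^{-1/s})$, the optimal quantization rate in dimension $s$, at every $N$ along a single sequence. The proof is in Appendix~\ref{app:one}.

\section{Conclusion}\label{sec:concl}

For regular inputs, Frank--Wolfe does not need entropic regularization: it reaches the optimal order of error for its number of atoms, uniformly down to $\eps=0$. For general inputs, the exponential factor in the earlier analysis reflects an actual failure of the algorithm. Several questions remain. We do not know whether the logarithms for $d=2$ or the factor $\om^{-d}$ in \eqref{eq:main1} are needed, or whether convex supports can be replaced by connected Lipschitz domains. We do not claim optimality for $d=1$ or for the exponent in Proposition~\ref{prop:stab}. As in \cite{LSPC}, the inner problem is nonconvex, and solving it on a net has a cost exponential in $d$.

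\newpage
\appendix
\section*{\LARGE Supplementary Material}

Appendix~\ref{app:insert} bounds the cost of inserting an atom in one transport problem. Appendix~\ref{app:local} uses the minimality of the FW point to prove Theorem~\ref{thm:step}. Appendix~\ref{app:sum} sums over the run and proves Theorem~\ref{thm:main}. Appendices~\ref{app:stab}, \ref{app:stall} and~\ref{app:one} prove Proposition~\ref{prop:stab}, Theorem~\ref{thm:stall} and Theorem~\ref{thm:one}.

\section{Inserting an atom in a transport problem}\label{app:insert}

Fix a finitely supported $\alpha$, a $\kappa$-regular $\beta$ with support $\Omega$, and potentials $(u,v)$. The function $\psi(y)=|y|^2-v(y)$ is a maximum, or a log-sum-exp, of affine functions with slopes in $2\supp\alpha$. It is therefore convex. Fix a Borel selection $\nabla\psi$ of its subgradients; it takes values in $2\X$. If $(X,Y)$ has the law of an optimal plan, then
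\begin{equation}\label{eq:grad}
\nabla\psi(Y)=2\,\E[X\mid Y]\quad\text{almost surely.}
\end{equation}
For $\eps>0$ this follows by differentiating $v=\T_\alpha u$. For $\eps=0$ it holds because $2X\in\partial\psi(Y)$ and $\psi$ is differentiable almost everywhere.

For $y,y'\in\X$, put
\[
\q(y,y')=\scal{\nabla\psi(y')-\nabla\psi(y)}{y'-y}\in[0,2\D].
\]
For nonnegative measures of equal mass, let $\Q(\mu,\mu')$ be the infimum of $\int\q\,d\Gamma$ over their couplings $\Gamma$. This quantity is jointly subadditive and positively homogeneous, and $\Q(\mu,\mu)=0$.

The first lemma uses gluing and data processing as in \cite{EN}; see also \cite{CCGT} for the role of the curvature of $\psi$.

\begin{lemma}\label{lem:glue}
For every $\beta'\in\prob(\X)$, we have $\OT_\eps(\alpha,\beta')\le\scal u\alpha+\scal v{\beta'}+\Q(\beta,\beta')$.
\end{lemma}
\begin{proof}
Let $\Gamma$ couple $\beta$ and $\beta'$. Given an optimal pair $(X,Y)$, draw $Y'$ from $\Gamma(\cdot\mid Y)$, conditionally independently of $X$. The entropy term of a plan is its mutual information, and $I(X;Y')\le I(X;Y)$. By \eqref{eq:grad} and convexity,
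\[
\E[\cost(X,Y')-\cost(X,Y)]-\scal v{\beta'-\beta}
=\E\big[\psi(Y')-\psi(Y)-\scal{\nabla\psi(Y)}{Y'-Y}\big]\le\int\q\,d\Gamma.\qedhere
\]
\end{proof}

The second lemma adapts the classical proof of Poincar\'e's inequality on convex sets.

\begin{lemma}\label{lem:chain}
Let $\mu,\mu'$ be probability measures with $\mu,\mu'\le\beta/a$, and let $n\ge1$ be an integer. There is a measure $\sigma$ such that
\[
0\le\sigma\le\frac{2^d\kappa n}a\,\beta,\qquad\sigma+\mu'-\mu\ge0,\qquad
\Q(\sigma,\sigma+\mu'-\mu)\le\frac1n\iint\q\,d\mu\,d\mu' .
\]
\end{lemma}
\begin{proof}
Let $A\sim\mu$ and $A'\sim\mu'$ be independent, and put $Y_i=(1-\frac in)A+\frac inA'\in\Omega$. One of the two coefficients is at least $\frac12$. Conditioning on the other variable shows that the Lebesgue density of $Y_i$ is at most $2^d\sup f/a$, where $f$ is the density of $\beta$. Hence $\mathrm{Law}(Y_i)\le2^d\kappa\beta/a$.

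Set $\sigma=\sum_{i=0}^{n-1}\mathrm{Law}(Y_i)$. Then $\sum_{i=0}^{n-1}\mathrm{Law}(Y_i,Y_{i+1})$ couples $\sigma$ with $\sigma+\mu'-\mu$. All increments equal $(A'-A)/n$, so the cost telescopes: $\sum_i\q(Y_i,Y_{i+1})=\q(A,A')/n$.
\end{proof}

For $x\in\X$, let
\[
V_x=\cost(x,\cdot)-v-\min_\Omega\big(\cost(x,\cdot)-v\big).
\]
This function is convex, has subgradient $\nabla\psi-2x$, and takes values in $[0,2\D]$ on $\Omega$. Fix $z\in\X$. For $\tau>0$, define
\[
Z(\tau)=\int e^{-V_z/\tau}d\beta,\qquad\nu_\tau=\frac{e^{-V_z/\tau}}{Z(\tau)}\,\beta\ \le\ \frac\beta{Z(\tau)} .
\]

\begin{lemma}\label{lem:gibbs}
For $\tau,\tau'>0$ and $\lambda\ge1$,
\[
\scal{V_z}{\nu_\tau}\le\kappa d\tau,\qquad
\iint\q\,d\nu_\tau\,d\nu_{\tau'}\le\kappa^2d(\tau+\tau'),\qquad
Z(\lambda\tau)\le\kappa\lambda^dZ(\tau).
\]
\end{lemma}
\begin{proof}
Let $\bar\nu_\tau$ be the probability measure proportional to $e^{-V_z/\tau}1_\Omega\,dy$. Then $\nu_\tau\le\kappa\bar\nu_\tau$. For $y'\in\Omega$, the Lipschitz field $e^{-V_z(y)/\tau}(y-y')$ has nonnegative outward flux through $\partial\Omega$. The divergence theorem gives
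\[
\int\scal{\nabla V_z(y)}{y-y'}\,d\bar\nu_\tau(y)\le d\tau .
\]
Let $y_0\in\Omega$ be a zero of $V_z$. The first claim follows from $0\le V_z(y)\le\scal{\nabla V_z(y)}{y-y_0}$. For the second, integrate the display in $y'$ against $\bar\nu_{\tau'}$, add the symmetric inequality, and use $\q\ge0$. For the third, use $V_z(y_0+(y-y_0)/\lambda)\le V_z(y)/\lambda$ and change variables.
\end{proof}

\begin{proposition}\label{prop:insert}
Let $0<\gamma\le\frac12$ and $\alpha'=(1-\gamma)\alpha+\gamma\delta_z$. Let $\tau_0,\dots,\tau_L$ be positive numbers, all at least $\eps$, with $\tau_L\ge\D$, and set $\tau_{L+1}=\tau_L$. Let $0\le a_0\le\dots\le a_L$ satisfy $a_\ell\le Z(\tau_\ell)$. Then the remainder
\[
R^\beta=\gamma^{-1}\big[\OT_\eps(\alpha',\beta)-\scal u{\alpha'}-\scal v\beta\big]
\]
satisfies, with the convention $\gamma/0=\infty$,
\begin{equation}\label{eq:insert}
R^\beta\le C(\tau_0-\eps)+C\sum_{\ell=0}^L(\tau_\ell+\tau_{\ell+1})\min\Big\{1,\frac{(\ell+1)^2\gamma}{a_\ell}\Big\}.
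\end{equation}
\end{proposition}
\begin{proof}
Write $S$ for the sum in \eqref{eq:insert}. Put $\mu_\ell=\nu_{\tau_\ell}$ for $\ell\le L$, put $\mu_{L+1}=\beta$, and let
\[
n_\ell=\Big\lfloor\frac{a_\ell}{2^{d+2}\kappa(\ell+1)^2\gamma}\Big\rfloor .
\]
Let $\ell_0\in\{0,\dots,L+1\}$ be the least index such that $n_\ell\ge1$ for all $\ell_0\le\ell\le L$. The new atom will be sent to $\nu=\mu_{\ell_0}$.

\emph{Making room.} For $\ell_0\le\ell\le L$, both $\mu_\ell$ and $\mu_{\ell+1}$ are bounded by $\beta/a_\ell$. Apply Lemma~\ref{lem:chain} to this pair with $n=n_\ell$. The resulting measures satisfy
\[
\gamma\sum_\ell\sigma_\ell\le\sum_\ell\frac\beta{4(\ell+1)^2}\le(1-\gamma)\beta .
\]
Inside $(1-\gamma)\beta$, move each $\gamma\sigma_\ell$ to $\gamma(\sigma_\ell+\mu_{\ell+1}-\mu_\ell)$ and leave the rest fixed. The result is $\beta-\gamma\nu$. Thus $\beta'=(\beta-\gamma\nu)/(1-\gamma)$ is a probability measure. Using Lemma~\ref{lem:gibbs}, and $\q\le2\tau_L$ for the last pair, we obtain
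\begin{equation}\label{eq:route}
(1-\gamma)\Q(\beta,\beta')\le C\gamma\sum_{\ell=\ell_0}^L\frac{\tau_\ell+\tau_{\ell+1}}{n_\ell}\le C\gamma S .
\end{equation}

\emph{The new plan.} Let $\pi'$ be optimal for $(\alpha,\beta')$. Then $(1-\gamma)\pi'+\gamma\,\delta_z\otimes\nu$ couples $\alpha'$ and $\beta$. Joint convexity of $\KL$ and the identity $\KL(\pi'|\alpha\otimes\beta)=\KL(\pi'|\alpha\otimes\beta')+\KL(\beta'|\beta)$ give
\[
\OT_\eps(\alpha',\beta)\le(1-\gamma)\big[\OT_\eps(\alpha,\beta')+\eps\KL(\beta'|\beta)\big]
+\gamma\big[\scal{\cost(z,\cdot)}\nu+\eps\KL(\nu|\beta)\big].
\]
Now $u(z)=\min_\Omega(\cost(z,\cdot)-v)-\eps\log Z(\eps)$. Lemma~\ref{lem:glue} and \eqref{eq:route} therefore yield
\[
R^\beta\le CS+E_1+E_2,
\]
where
\[
E_1=\frac{1-\gamma}\gamma\,\eps\KL(\beta'|\beta),\qquad
E_2=\scal{V_z}\nu+\eps\KL(\nu|\beta)+\eps\log Z(\eps).
\]

\emph{The remaining terms.} If $\ell_0=L+1$, then $\nu=\beta'=\beta$, so $E_1=0$ and $E_2\le2\D\le2\tau_{\ell_0}$. Otherwise, $\KL\le\chi^2$ gives
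\[
E_1\le\frac{\eps\gamma}{1-\gamma}\chi^2(\nu|\beta)\le\frac{2\tau_{\ell_0}\gamma}{a_{\ell_0}}\le2S .
\]
In this case, with $\tau=\tau_{\ell_0}$, we also have $\KL(\nu|\beta)=-\scal{V_z}\nu/\tau-\log Z(\tau)$. Since $Z$ is nondecreasing,
\[
E_2\le(1-\eps/\tau)\scal{V_z}\nu\le\kappa d(\tau_{\ell_0}-\eps).
\]
If $\ell_0=0$, this is the first term in \eqref{eq:insert}. If $\ell_0\ge1$, then $n_{\ell_0-1}=0$. The term of $S$ with index $\ell_0-1$ is then at least $\tau_{\ell_0}/(2^{d+2}\kappa)$, so $E_2\le CS$.
\end{proof}

\section{The potentials near a Frank--Wolfe point}\label{app:local}

\subsection{A lower bound on the Gibbs mass}

Keep the notation of Appendix~\ref{app:insert}. For $x\in\X$, define a probability measure $\pi_x$ as follows. If $\eps>0$, let $\pi_x=e^{(u(x)+v-\cost(x,\cdot))/\eps}\beta$. If $\eps=0$, let $\pi_x$ be supported on $\Omega\cap\{V_x=0\}$; at the atoms of $\alpha$, take the conditional laws of an optimal plan. In both cases $\beta=\int\pi_x\,d\alpha(x)$.

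Let $\bar y(x)\in\X$ be the mean of $\pi_x$. The identity $u=\T_\beta v$, together with Jensen's inequality when $\eps>0$, gives $u(x')\le u(x)+\scal{\cost(x',\cdot)-\cost(x,\cdot)}{\pi_x}$. That is,
\begin{equation}\label{eq:semi}
u(x')\le u(x)+|x'-\bar y(x)|^2-|x-\bar y(x)|^2\qquad(x,x'\in\X).
\end{equation}
This inequality does not use the regularity of $\beta$. Adding it for the pairs $(x,z)$ and $(z,x)$ shows that
\[
b(x):=2\scal{\bar y(x)-\bar y(z)}{x-z}\ge0 .
\]

\begin{lemma}\label{lem:mass}
Let $\alpha(G)>0$ and $\bar b=\alpha(G)^{-1}\int_Gb\,d\alpha$. If $\tau>0$ and $\tau\ge\bar b+2\kappa d\eps$, then $Z(\tau)\ge\alpha(G)/e$.
\end{lemma}
\begin{proof}
For every $x$ we have $\scal{V_x}{\pi_x}\le\kappa d\eps$. This is immediate for $\eps=0$. For $\eps>0$ it is Lemma~\ref{lem:gibbs} with $x$ in place of $z$ and $\tau=\eps$.

The function $V_z-V_x$ is affine with gradient $2(x-z)$, so $\scal{V_z-V_x}{\pi_x-\pi_z}=b(x)$. Since $V_x\ge0$ on $\Omega$, we get $\scal{V_z}{\pi_x}\le b(x)+2\kappa d\eps$. Jensen's inequality now gives
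\[
Z(\tau)\ge\int_G\int e^{-V_z/\tau}\,d\pi_x\,d\alpha(x)\ge\alpha(G)\,e^{-(\bar b+2\kappa d\eps)/\tau}.\qedhere
\]
\end{proof}

\subsection{The self-transport term}

For $\eps>0$, the term $-\frac12\OT_\eps(\alpha,\alpha)$ contributes to $R$ the amount
\[
R^0=\gamma^{-1}\big[\scal p{\alpha'}-\tfrac12\OT_\eps(\alpha',\alpha')\big].
\]
Thus $R=R^0+\sum_j\omega_jR^{\beta_j}$, with $R^0=0$ when $\eps=0$.

\begin{lemma}\label{lem:self}
Let $\eps>0$. Then $e^{-2p(y)/\eps}\le C_dH(y)$ for every $y$, and
\[
R^0\le\tfrac32\,\eps\log\big(1+\gamma e^{2p(z)/\eps}\big).
\]
\end{lemma}
\begin{proof}
Let $\zeta=e^{p/\eps}\alpha$, so that $e^{-p(y)/\eps}=\int e^{-\cost(y,x)/\eps}d\zeta(x)$. Partition $\R^d$ into grid cubes $Q$ of diameter $\sqrt\eps$. Then
\[
\alpha(Q)=\int_Q\int e^{-\cost/\eps}\,d\zeta\,d\zeta\ge\zeta(Q)^2/e .
\]
With $s_Q=\dist(y,Q)/\sqrt\eps$, the Cauchy--Schwarz inequality gives
\[
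e^{-2p(y)/\eps}\le\Big(\sum_Qe^{-s_Q^2}\sqrt{e\,\alpha(Q)}\Big)^2
\le C_d\sum_Qe^{-s_Q^2}\alpha(Q)\le C_d\sum_Qe^{-(s_Q+1)}\alpha(Q)\le C_dH(y).
\]

For the second claim, put $\vartheta=\gamma e^{2p(z)/\eps}$, $s=1/(1+\vartheta)$, and $\zeta'=(1-\gamma)\zeta+\gamma s\,e^{p(z)/\eps}\delta_z$. Weak duality, with both dual variables equal to $g=\eps\log(d\zeta'/d\alpha')$, gives
\[
\tfrac12\OT_\eps(\alpha',\alpha')\ge\scal g{\alpha'}-\frac\eps2\Big(\iint e^{-\cost/\eps}\,d\zeta'\,d\zeta'-1\Big).
\]
We have $\scal g{\alpha'}\ge\scal p{\alpha'}+\gamma\eps\log s$. This is an equality if $z$ is a new point, and follows from concavity of the logarithm otherwise. The double integral equals
\[
(1-\gamma)^2+2\gamma(1-\gamma)s+\gamma s^2\vartheta\le1+\gamma s^2\vartheta .
\]
Hence $R^0\le\eps\log(1+\vartheta)+\eps s^2\vartheta/2$. Finally, $s^2\vartheta\le\vartheta/(1+\vartheta)\le\log(1+\vartheta)$.
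\end{proof}

\subsection{Using the minimality of the new point}

Let $\bar y_j$, $b_j$ and $Z_j$ denote the objects above for the input $\beta_j$. Recall $\Lambda\ge1$ and $G(t)$ from \eqref{eq:G}.

\begin{lemma}\label{lem:local}
Suppose that $\varphi_\alpha(z)\le\min_\X\varphi_\alpha+\Delta$. Let $t>0$ satisfy $t\ge\max(\eps,\Delta)$ and $\alpha(G(t))\ge\gamma$. Then
\[
\sum_j\omega_jb_j(x)\le C_d\,t\qquad\text{for all }x\in G(t).
\]
If $\eps>0$, then also $2p(z)\le C_d\,t-\eps\log\alpha(G(t))$.
\end{lemma}
\begin{proof}
Write $G=G(t)$ and $r=\sqrt{t/\Lambda}$. Suppose first that $\eps>0$. Restricting the integral in $p=\T_\alpha p$ to $G$ gives
\begin{equation}\label{eq:pz}
p(z)+\min_Gp\le r^2-\eps\log\alpha(G).
\end{equation}
Since $H(y)\le H(z)e^{|y-z|/\sqrt\eps}$, Lemma~\ref{lem:self} gives
\[
-p(y)\le\frac\eps2\log(C_dH(z))+\frac{\sqrt\eps}2|y-z| .
\]
Apply this at an arbitrary $y\in\X$ and at a minimizer of $p$ on $G$, and add \eqref{eq:pz}. We obtain
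\[
p(z)-p(y)\le r^2+\eps\log\frac{C_dH(z)}\gamma+\frac{\sqrt\eps}2\big(r+|y-z|\big)\le C_d\,t\Lambda+\tfrac14|y-z|^2 .
\]

Let $U=\sum_j\omega_ju_j$. For every $\eps\ge0$, the choice of $z$ gives $U(z)-U(y)\le p(z)-p(y)+\Delta$. Therefore $F=U$, and also $F=p$ if $\eps>0$, satisfy
\begin{equation}\label{eq:almostmin}
F(z)-F(y)\le C_d\,t\Lambda+\tfrac14|y-z|^2\qquad(y\in\X).
\end{equation}
Each of these functions also satisfies \eqref{eq:semi} for some map $\bar y:\X\to\X$. For $U$ take $\bar y=\sum_j\omega_j\bar y_j$, since the right side of \eqref{eq:semi} is affine in $\bar y(x)$.

Put $\eta(x)=|\bar y(x)-x|$. Taking $x'=\bar y(x)$ in \eqref{eq:semi} gives
\[
\eta(x)^2\le F(x)-F(\bar y(x)).
\]
For $x=z$, this and \eqref{eq:almostmin} give $\eta(z)^2\le C_dt\Lambda$. For $x\in G$, inequality \eqref{eq:semi} based at $z$ then gives $F(x)-F(z)\le r^2+2r\eta(z)\le C_dt$. Using \eqref{eq:almostmin} again,
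\[
\eta(x)^2\le C_d\,t\Lambda+\tfrac14(\eta(x)+r)^2,
\]
so $\eta(x)^2\le C_dt\Lambda$ on $G$. It follows that, for $x\in G$,
\[
|\bar y(x)-\bar y(z)|\,|x-z|\le r\big(r+\eta(x)+\eta(z)\big)\le C_dt,\qquad
F(z)-F(x)\le r^2+2r\eta(x)\le C_dt .
\]
The first inequality, for $F=U$, proves the first claim. The second, for $F=p$, together with \eqref{eq:pz}, proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Call $\ell\in\{0,\dots,L\}$ \emph{occupied} if $\alpha(G(t_\ell))\ge\gamma$. Every index above an occupied one is occupied. If there is no occupied index, then $R\le4\D\le4\Sigma$. Assume from now on that there is one.

\emph{The input terms.} For occupied $\ell$, let $\bar b_{j,\ell}$ be the $\alpha$-average of $b_j$ on $G(t_\ell)$, and put
\[
\tau_{j,\ell}=\bar b_{j,\ell}+2\kappa d\,t_\ell,\qquad a_\ell=\alpha(G(t_\ell))/e .
\]
For the other indices, put $\tau_{j,\ell}=t_\ell$ and $a_\ell=0$. Lemma~\ref{lem:mass} gives $a_\ell\le Z_j(\tau_{j,\ell})$, and Lemma~\ref{lem:local} gives $\sum_j\omega_j\tau_{j,\ell}\le Ct_\ell$. The numbers $a_\ell$ are nondecreasing and do not depend on $j$. Averaging Proposition~\ref{prop:insert} over $j$ yields
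\[
\sum_j\omega_jR^{\beta_j}\le C(t_0+\Sigma).
\]

Suppose that $t_0=\eps$. Then $\eps\le\tau_{j,0}\le C\eps/\om$, so Lemma~\ref{lem:gibbs} gives $Z_j(\eps)\ge a_0\om^d/C$. We may therefore apply Proposition~\ref{prop:insert} with $\tau_{j,0}$ replaced by $\eps$ and $a_0$ replaced by $a_0\om^d/C$. The first term of \eqref{eq:insert} vanishes, and we get $\sum_j\omega_jR^{\beta_j}\le C\om^{-d}\Sigma$.

\emph{The self-transport term.} Let $\eps>0$ and let $\ell$ be the first occupied index. By Lemmas~\ref{lem:self} and~\ref{lem:local},
\[
R^0\le\tfrac32\,\eps\log\Big(1+e^{C_dt_\ell/\eps}\frac\gamma{\alpha(G(t_\ell))}\Big)\le C_d\,t_\ell .
\]
If $\ell\ge1$, then $t_\ell=2t_{\ell-1}\le2\Sigma$. If $\ell=0$, then $R^0\le C_dt_0$. If $\ell=0$ and $t_0=\eps$, the middle expression is at most $C_d\,\eps\gamma/\alpha(G(t_0))\le C_d\Sigma$. Both claims follow.
\end{proof}

\section{Amortization and proof of the main theorem}\label{app:sum}

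Let $H_k$, $\Lambda_k$, $G_k(t)$ and $\Sigma_k$ be the quantities of Sec.~\ref{sec:step} for $(\alpha,z,\gamma)=(\alpha_k,x_{k+1},\gamma_k)$. The next lemma holds for any sequence of points in $\X$.

\begin{lemma}\label{lem:count}
Let $n\ge2$, and let $t\in(0,2\D]$ satisfy $t\ge\eps$. With $M=(\D/t)^{d/2}$,
\[
\sum_{k=n}^{2n-1}\min\Big\{1,\frac{\gamma_k}{\alpha_k(G_k(t))}\Big\}\le C_d\,M\log^{d/2+1}\Big(e+\frac nM\Big).
\]
\end{lemma}
\begin{proof}
Cover $\X$ by at most $C_dM$ disjoint grid cubes $Q$ of diameter $\sqrt t$. Put
\[
w_Q=\int e^{-\dist(x,Q)/\sqrt t}\,d\alpha_{2n}(x),\qquad\Lambda_Q=\log(e+8nw_Q).
\]
Then $\sum_Qw_Q\le C_d$. For $n\le k<2n$ we have $\alpha_k\le4\alpha_{2n}$ and $1/\gamma_k\le2n$. Since $t\ge\eps$, it follows that $\Lambda_k\le\Lambda_Q$ whenever $x_{k+1}\in Q$.

Split each $Q$ into $\lceil\sqrt{\Lambda_Q}\rceil^d$ equal subcubes, called cells. Then $G_k(t)$ contains every point of $\X$ in the cell of $x_{k+1}$. To count the cells, use
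\[
\Lambda_Q\le\log(e+n/M)+\log(1+8Mw_Q),\qquad\log^{d/2}(1+s)\le C_d(1+s).
\]
Summing over $Q$, the number of cells is bounded by an integer $K$ with
\[
M\le K\le C_dM\log^{d/2}(e+n/M).
\]

Suppose that $x_{k+1}$ is the $i$-th of the points $x_{n+1},\dots,x_{2n}$ to fall in its cell. Each of the $i-1$ earlier ones carries weight at least $\gamma_k/2$ in $\alpha_k$. The corresponding summand is thus at most $\min\{1,2/(i-1)\}\le3/i$. A cell that receives $s$ points contributes at most $6\log(1+s)$. By concavity, the total is at most $6K\log(1+n/K)\le6K\log(e+n/M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:convex} we always have $h_N\le2\D$, so we may assume $\Delta\le\D$. Fix $t_0$ as in Theorem~\ref{thm:step}, the same for all steps. Put $M_\ell=(\D/t_\ell)^{d/2}$ and
\[
\Theta=\sum_{\ell=0}^L(\ell+1)^2\,t_\ell M_\ell\log^{d/2+1}(e+N/M_\ell).
\]
Lemma~\ref{lem:count} gives $\sum_{k=n}^{2n-1}\Sigma_k\le C_d\Theta$ for $2\le n\le N$. In \eqref{eq:telescope}, the weights in this block are at most $4n/N^2$. Sum over $n=2,4,8,\dots$ up to $N$. The steps $k=0,1$ contribute at most $24\D/N^2$, which is at most $C_d\Theta/N$ because $\D\le t_L<2\D$. Theorem~\ref{thm:step} thus gives
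\begin{equation}\label{eq:master}
h_N\le\Delta+C\Big(t_0+\frac\Theta N\Big),\qquad\text{and}\qquad
h_N\le\Delta+C\om^{-d}\frac\Theta N\quad\text{if }t_0=\eps .
\end{equation}

\emph{The case $d\ge3$.} The numbers $t_\ell M_\ell=2^{-\ell(d/2-1)}t_0M_0$ decay geometrically. Also $\log(e+N/M_\ell)\le C_d(\ell+1)\log(e+N/M_0)$. With $\xi=N/M_0$, we get
\begin{equation}\label{eq:theta}
\frac\Theta N\le C_d\,t_0\,\frac{\log^{d/2+1}(e+\xi)}\xi
=C_d\,\D N^{-2/d}\,\frac{\log^{d/2+1}(e+\xi)}{\xi^{1-2/d}} .
\end{equation}
If $\eps>0$ and $\Delta\le\eps$, the choice $t_0=\eps$ proves \eqref{eq:main3}.

For the other two bounds, choose $t_0=\max(\eps,\Delta,\D N^{-2/d})$. Then $\xi\ge1$, so \eqref{eq:theta} gives $\Theta/N\le C_d\D\rho_N$. The first inequality in \eqref{eq:master} proves \eqref{eq:main2}. It also proves \eqref{eq:main1} unless $t_0=\eps$, and in that case the second inequality does.

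\emph{The case $d\le2$.} Choose $t_0=\max(\eps,\Delta,\D/N)$. Then $L+1\le C_d\log(e+N)$, $t_\ell M_\ell\le2\D$, and $M_\ell\ge\frac12$. Hence $\Theta\le C_d\D\log^5(e+N)$, and we conclude in the same way.
\end{proof}

\section{Stability under discretization}\label{app:stab}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Let $(u,v)$ and $(\hat u,\hat v)$ be the two pairs of potentials. The function $g=\hat v-v$ is $4\sqrt\D$-Lipschitz on $\X$. For every $\beta'$, the two subgradient inequalities give
\[
\OT_\eps(\alpha,\beta')\ge\OT_\eps(\alpha,\hat\beta)+\scal{\hat v}{\beta'-\hat\beta}
\ge\scal u\alpha+\scal v{\hat\beta}+\scal{\hat v}{\beta'-\hat\beta}.
\]
Comparison with Lemma~\ref{lem:glue} yields $\scal g{\beta'-\hat\beta}\le\Q(\beta,\beta')$. Hence
\begin{equation}\label{eq:test}
\scal g{\beta'-\beta}\le\Q(\beta,\beta')+4\D s .
\end{equation}

Put $\theta=s^{1/(d+2)}$. Let $y_+$ and $y_-$ maximize and minimize $g$ on $\Omega=\supp\beta$, and let $\mu_\pm$ be $\beta$ conditioned on $y_\pm+\theta(\Omega-y_\pm)$. Then $\mu_\pm\le\beta/a$ with $a=\theta^d/\kappa$, and
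\[
\scal g{\mu_+-\mu_-}\ge\osc_\Omega g-8\D\theta .
\]
Let $n=\lceil1/\theta\rceil$ and $\lambda=a/(2^d\kappa n)$. By Lemma~\ref{lem:chain}, $\beta'=\beta+\lambda(\mu_+-\mu_-)$ is a probability measure with $\Q(\beta,\beta')\le2\D\lambda\theta$. Inserting it in \eqref{eq:test} gives
\[
\osc_\Omega g\le10\D\theta+4\D s/\lambda\le C\D\theta .
\]

Finally, $\hat v-\cost(x,\cdot)$ is $4\sqrt\D$-Lipschitz on $\X$. A $W_\infty$-optimal coupling shows that $\hat u=\T_{\hat\beta}\hat v$ is within $4\D s$ of $\T_\beta\hat v$ on $\X$. Since $\osc_\X(\T_\beta\hat v-\T_\beta v)\le\osc_\Omega g$, the claim follows.
\end{proof}

\section{Failure for two discrete inputs}\label{app:stall}

\begin{proof}[Proof of Theorem~\ref{thm:stall}]
Call an index $i$ \emph{exceptional} if $i=1$ or if $x_i$ is at distance more than $1/20$ from $\{x_1,\dots,x_{i-1}\}$. Call it \emph{ordinary} otherwise. By a packing argument there are at most $K$ exceptional indices, for an absolute integer $K$. Let $W_k$ be the sum of the exceptional indices up to $k$.

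Set $C_0=7000(200K)^{K+1}$, and consider only $k\le C_0n_0$. By choosing $c_0$ small, we can make $\eps\log(e+k)$ smaller than any prescribed absolute constant on this range.

\emph{Step 1: the location of ordinary points.}
At step $k$ there are thresholds $\mu_1,\mu_2\in\R$ such that, up to an additive constant,
\[
u_j(x)=|x|^2-\eps\log\Big(2\cosh\frac{2(\scal x{y_j}-\mu_j)}\eps\Big).
\]
For $\eps=0$ this reads $u_j(x)=|x|^2-2|\scal x{y_j}-\mu_j|$. For $\sigma\in\{\pm1\}^2$, put $z_\sigma=(\sigma_1y_1+\sigma_2y_2)/2$. Up to a constant and an error of at most $\eps\log2$, the function $(u_1+u_2)/2$ equals
\[
\tilde U(x)=\min_\sigma\big(|x-z_\sigma|^2+E_\sigma\big),\qquad E_\sigma=\sigma_1\mu_1+\sigma_2\mu_2-\frac{\sigma_1\sigma_2}{10}.
\]

Let $k+1$ be ordinary. Lemma~\ref{lem:self} gives $p\ge-O(\eps)$, and every atom of $\alpha_k$ has weight at least $k^{-2}$. Keeping only the nearest atom in $p=\T_{\alpha_k}p$, we find
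\[
p(x_{k+1})-\min_\X p\le\frac1{400}+O(\eps\log(e+k)).
\]
This is trivial for $\eps=0$. Hence $\tilde U(x_{k+1})\le\min\tilde U+1/100$. It follows that $|x_{k+1}-z_\sigma|\le1/10$ for some $\sigma$ with $E_\sigma\le\min E+1/100$. For $j=1,2$ we then have
\begin{equation}\label{eq:labels}
\sigma_j\scal{x_{k+1}}{y_j}\ge\tfrac32,\qquad\text{and}\qquad\sigma_j=-\operatorname{sign}\mu_j\quad\text{if }|\mu_j|\ge1 .
\end{equation}
Indeed, if the second statement failed, flipping $\sigma_j$ would lower $E_\sigma$ by at least $9/5$.

\emph{Step 2: each input is balanced separately.}
Let $\chi_{j,i}=1$ if $\scal{x_i}{y_j}>0$, and $\chi_{j,i}=0$ otherwise. Define the imbalance
\[
I_{j,k}=\sum_{i\le k}i\,(\chi_{j,i}-\theta_j).
\]
Suppose that $\mu_j\le1$. By \eqref{eq:labels}, every ordinary atom with $\chi_{j,i}=1$ sends all but a fraction $e^{-2/\eps}$ of its mass to $y_j$; for $\eps=0$ it sends all of it. The marginal constraint at $y_j$ then gives $I_{j,k}\le W_k+k^2e^{-2/\eps}\le W_k+1$. Likewise, $\mu_j\ge-1$ implies $I_{j,k}\ge-W_k-1$. So, if $k+1$ is ordinary,
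\begin{equation}\label{eq:rule}
I_{j,k}>W_k+1\ \Longrightarrow\ \chi_{j,k+1}=0,\qquad I_{j,k}<-W_k-1\ \Longrightarrow\ \chi_{j,k+1}=1 .
\end{equation}
An exceptional index $k+1$ changes $I_{j,k}$ by at most $k+1$ and increases $W_k$ by $k+1$. Induction on $k$ therefore gives
\begin{equation}\label{eq:range}
-\theta_jk-2W_k-1\le I_{j,k}\le(1-\theta_j)k+2W_k+1 .
\end{equation}

\emph{Step 3: a rotation of the torus.}
Let $N_i=7000\,n_0(200K)^i$. One of the intervals $(N_{i-1},N_i]$, $1\le i\le K+1$, contains no exceptional index. For this $i$, put $N=N_i$, $n=N/2$ and $\eta=1/100$. Then $W_N\le KN_{i-1}=\eta n$, and all indices in $(n,N]$ are ordinary.

For $n\le k\le N$, let $s_{j,k}=I_{j,k}/k$. By \eqref{eq:range} and the definition of $I_{j,k}$,
\[
s_{j,k}\in[-\theta_j-3\eta,\ 1-\theta_j+3\eta],\qquad
s_{j,k+1}=s_{j,k}-\theta_j+\chi_{j,k+1}-\frac{s_{j,k}}{k+1}.
\]
Modulo $\mathbb Z^2$, the pair $(s_{1,k},s_{2,k})$ thus follows the rotation by $-(\frac25,\frac37)$, with total error at most $\eta$ in each coordinate over $35$ steps. In $35$ steps this rotation visits a full coset of $\frac15\mathbb Z\times\frac17\mathbb Z$.

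Each block of $35$ consecutive values of $k$ in $[n,N)$ therefore contains one for which, modulo $1$, $s_{1,k}$ is within $\frac1{10}+\eta$ of $-\frac15$ and $s_{2,k}$ is within $\frac1{14}+\eta$ of $\frac27$. In view of the ranges above, the same holds without reduction modulo $1$. So $s_{1,k}<-2\eta$ and $s_{2,k}>2\eta$. By \eqref{eq:rule} and Step 1, $x_{k+1}$ lies in the closed ball $A$ of radius $1/10$ around $(y_1-y_2)/2$. Consequently,
\[
\alpha_N(A)\ge\frac{\lfloor n/35\rfloor}{2n+1}\ge\frac1{100}.
\]

\emph{Step 4: this mass is misplaced.}
Gluing optimal plans from $\alpha$ to $\beta_1$ and $\beta_2$ gives
\[
\B_0(\alpha)=\E\Big|X-\frac{Y_1+Y_2}2\Big|^2+\frac14\E|Y_1-Y_2|^2 .
\]
Thus every minimizer of $\B_0$ is the law of the midpoint of an optimal coupling of $\beta_1$ and $\beta_2$. Since $\scal{y_1}{y_2}>0$ and $\theta_1<\theta_2$, that coupling gives no mass to $(y_1,-y_2)$. So minimizers give no mass to $A$.

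The set $\{\alpha:\alpha(A)\ge1/100\}$ is weakly compact, so $\B_0-\min\B_0$ is bounded below on it by an absolute constant $c_1>0$. Finally, $\B_\eps\to\B_0$ uniformly as $\eps\to0$, by \eqref{eq:block} and the bound $0\le\OT_\eps(\alpha,\beta_j)-\OT_0(\alpha,\beta_j)\le\eps\log2$. For $c_0$ small enough, $h_N\ge c_1/2\ge c_0$.
\end{proof}

\section{A single arbitrary input}\label{app:one}

The proof applies a lattice comparison, in the style of \cite{Top}, to the dual of partial optimal transport \cite{CM}. The final packing argument is familiar from online Steiner trees \cite{IW}.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\Omega=\supp\beta$. For $w\in C(\Omega)$, put $w^\cost(x)=\min_{y\in\Omega}(\cost(x,y)+w(y))$. If $v_l$ is the second potential at step $l$, let $w_l=\max_\Omega v_l-v_l\ge0$. The function $w_l$ maximizes $\scal{w^\cost}{\alpha_l}-\scal w\beta$ over $C(\Omega)$. The point $x_{l+1}$ minimizes $w_l^\cost$, whose minimum is $0$. Therefore
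\begin{equation}\label{eq:zero}
x_{l+1}\in\Omega,\qquad w_l(x_{l+1})=0 .
\end{equation}

Fix $N$. Let $a_i=2i/(N(N+1))$ and $\mu_k=\sum_{i\le k}a_i\delta_{x_i}$, and define
\[
J_k(w)=\scal{w^\cost}{\mu_k}-\scal w\beta,\qquad P_k=\sup_{w\in C(\Omega),\ w\ge0}J_k(w).
\]
Then $P_0=0$ and $P_N=\OT_0(\alpha_N,\beta)$.

Take $1\le k\le l\le N$ and $w\ge0$. We have $(w\wedge w_l)^\cost=w^\cost\wedge w_l^\cost$ and $(w\vee w_l)^\cost\ge w^\cost\vee w_l^\cost$. Testing the optimality of $w_l$ against $w\vee w_l$ gives
\[
\scal{(w^\cost-w_l^\cost)_+}{\alpha_l}\le\scal{(w-w_l)_+}\beta .
\]
Since $\mu_k\le\alpha_l$, it follows that
\[
J_k(w\wedge w_l)-J_k(w)=\scal{(w-w_l)_+}\beta-\scal{(w^\cost-w_l^\cost)_+}{\mu_k}\ge0 .
\]
Together with \eqref{eq:zero}, this yields
\[
J_k(w)\le J_{k-1}(w\wedge w_l)+a_k\,(w\wedge w_l)^\cost(x_k)\le P_{k-1}+a_k\,\cost(x_k,x_{l+1}).
\]
Take the supremum over $w$ and the minimum over $l$, and sum over $k$. As $a_k\le2/N$, we obtain \eqref{eq:one}.

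For the last claim, let $r_k=\min_{k<l\le N+1}|x_k-x_l|$. The points $x_k$ with $r_k>r$ lie in $\Omega$ and are at mutual distance greater than $r$. There are thus at most $Ar^{-s}$ of them. So the $i$-th largest $r_k$ is at most $(A/i)^{1/s}$, and the claim follows from \eqref{eq:one}.
\end{proof}

\end{document}
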